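# How Far to Relax Ontology-Mediated Queries: From Bounded Treewidth to Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haga, Lutz, Sabellek, and Wolter approximate an ontology-mediated query (OMQ) by evaluating it on the homomorphic preimages of the database that have bounded treewidth. We ask whether larger classes of preimages, specified by their underlying graphs, can be used instead. Our main result is a dichotomy for OMQs based on ALCI and on tree-shaped queries with at most one answer variable. Either preimages of treewidth two already give the exact answers, or approximate evaluation with $K_t$-minor-free preimages is undecidable for all sufficiently large $t$. We also give a single ALC-based OMQ whose approximate evaluation is coNP-hard for every graph class of unbounded treewidth, and undecidable if the class also excludes a minor. For minor-closed classes, this yields a trichotomy in data complexity. The lower bounds carry over to approximating the ontology by frontier-one TGDs whose bodies come from the same graph classes.

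## 1 Introduction

Evaluating an ontology-mediated query (OMQ) based on the description logic ALC or ALCI is coNP-complete in data complexity. Haga, Lutz, Sabellek, and Wolter (2021) proposed sound approximations that avoid this cost. In *database relaxing* approximation, one fixes a class of databases and returns the answers obtained on members of the class that map homomorphically to the input. In *ontology relaxing* approximation, one replaces the ontology with its consequences in a restricted language, such as a class of tuple-generating dependencies (TGDs).

In both cases, Haga et al. attain PTime data complexity by bounding treewidth. They also show that TGDs with unrestricted bodies bring back coNP-hardness. Many natural classes lie in between, such as the planar databases and those that exclude a fixed minor. These can deliver more answers, and some classes of unbounded treewidth even admit exact evaluation in PTime. The aim of this paper is to determine whether such classes can be used for approximation. We consider classes that consist of all databases whose underlying graph belongs to a graph class $\mathfrak G$.

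We state our results in Section 3. The first classifies all OMQs from (ALCI, bELIQ), whose queries are trees with at most one answer variable. Either treewidth two is exact for the OMQ, or there is a $t$ such that approximate evaluation is *undecidable* for every $\mathfrak G$ that contains the $K_t$-minor-free graphs and excludes some minor. Here the OMQ is fixed and only the data varies.

The second result classifies the minor-closed classes $\mathfrak G$. In (ALCI, UCQ), the data complexity is in PTime if $\mathfrak G$ has bounded treewidth, coNP-complete if $\mathfrak G$ contains all graphs, and undecidable otherwise.

Section 4 provides the technical core. For every prime $p$, we construct systems of linear equations modulo $p$ for which one cannot tell whether they have a planar refutation or not even a $K_t$-minor-free one. All primes are needed, since an OMQ may be able to express equations modulo only one of them. Sections 5 and 6 derive the two classifications, and Section 7 transfers the lower bounds to TGDs. The longer proofs are in the appendix.

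**Related work.** We are not aware of earlier results on these approximations for classes between bounded treewidth and all databases. We rely on the connection between OMQs and constraint satisfaction (Bienvenu et al. 2014) and on the bounded width theorem (Barto and Kozik 2014; Barto 2016). Bounded width also governs the gap between classical and operator satisfiability (Atserias, Kolaitis, and Severini 2019; Bulatov and Živný 2025).

Planar refutations correspond to pictures over the solution groups of Cleve, Liu, and Slofstra (2017). The case $p=2$ of our Proposition 1 is due to Slofstra (2020). For odd $p$, Slofstra and Zhang (2024) found unsatisfiable systems whose solution group has $J\neq1$. Our proof for all primes uses the fibre products of Mihailova (1958).

For homomorphism *counts*, Mančinska and Roberson (2020) proved that indistinguishability over planar graphs is undecidable. Counts from vortex-free classes (Neuen and Seppelt 2026), and even from $K_t$-minor-free graphs (*Oddomorphing a Vortex* 2026), do not determine a graph. The latter proof, like ours, uses the graph minor structure theorem. The idea of splitting variables into shares, so that few vertices reveal nothing, is familiar from private circuits (Ishai, Sahai, and Wagner 2003).

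## 2 Preliminaries

**Ontology-Mediated Queries.** We follow Haga et al. A *database* $\mathcal D$ is a finite non-empty set of facts $A(a)$, $\top(a)$, and $r(a,b)$. An *OMQ* $Q=(\mathcal O,\Sigma,q)$ consists of an ontology, a data signature, and a query. For a $\Sigma$-database $\mathcal D$, we have $\bar a\in Q(\mathcal D)$ if every model of $\mathcal O$ and $\mathcal D$ satisfies $q(\bar a)$. A *bELIQ* is a query $C(x)$ or $\exists x\,C(x)$ with $C$ an ELI-concept. A *UCQ* is a union of conjunctive queries.

We write $(\mathcal D',\bar b)\to(\mathcal D,\bar a)$ if some homomorphism from $\mathcal D'$ to $\mathcal D$ maps $\bar b$ to $\bar a$. Answers to OMQs are preserved under homomorphisms.

**Templates.** A pointed database is a *core* if all its endomorphisms are automorphisms.

**Fact 1** (Bienvenu et al. 2014). *For every $Q\in$ (ALCI, bELIQ), there are finitely many pointed $\Sigma$-databases $(\mathcal T_i,\bar d_i)$ such that $\bar a\notin Q(\mathcal D)$ iff $(\mathcal D,\bar a)\to(\mathcal T_i,\bar d_i)$ for some $i$.*

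This is usually stated for atomic queries, to which bELIQs reduce by adding $C\sqsubseteq A$ with $A$ fresh. We may assume that the $(\mathcal T_i,\bar d_i)$ are cores and that none maps to another.

**Fact 2.** *Every finite core $\mathcal T$ with relations of arity at most two satisfies one of the following.*

- *(a) Whenever $\mathcal D\not\to\mathcal T$, there is a $\mathcal D'$ of treewidth at most two with $\mathcal D'\to\mathcal D$ and $\mathcal D'\not\to\mathcal T$.*
- *(b) There are a prime $p$, a non-zero $\mathbb F_p$-vector space $V$, a set $U$ of elements of $\mathcal T$, and a surjection $\varphi:U\to V$ with the following property. For all $c_1,c_2,c_3\in\mathbb F_p^\times$ and $v\in V$, the relation $\{\bar u\in U^3\mid\sum_i c_i\varphi(u_i)=v\}$ is primitive positive definable in $\mathcal T$ with constants.*

Indeed, consider the algebra of idempotent polymorphisms of $\mathcal T$. If its variety omits types 1 and 2, then (2,3)-consistency decides homomorphisms to $\mathcal T$ (Barto and Kozik 2014; Barto 2016). This is (a) by Feder and Vardi (1998). Otherwise, some quotient of a subalgebra is a two-element set with projections only, or a vector space with affine operations only (Valeriote 2009; see also Larose, Valeriote, and Zádori 2009). The relations in (b) are then invariant, and hence definable.

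**Graphs and Minors.** The graph $G_{\mathcal D}$ has the constants of $\mathcal D$ as vertices and joins distinct constants that occur in a common fact. A class *excludes a minor* if, for some $s$, all its members are $K_s$-minor-free.

A graph is *$k$-almost embeddable* if deleting at most $k$ *apex* vertices leaves a union $G_0\cup G_1\cup\dots\cup G_l$, $l\le k$, of the following form.

- $G_0$ is embedded in a surface of Euler genus at most $k$.
- The *vortices* $G_1,\dots,G_l$ are pairwise disjoint and are assigned pairwise disjoint closed discs in the surface.
- The disc of a vortex meets the drawing of $G_0$ exactly in the vertices $u_1,\dots,u_n$ that the vortex shares with $G_0$. These lie on its boundary in this order.
- That vortex has a path decomposition $B_1,\dots,B_n$ with $u_h\in B_h$ and $|B_h|\le k$.

**Fact 3** (Robertson and Seymour 2003; see Joret and Wood 2013 for the bound on cliques). *For every $t$ there is a $k\ge1$ such that every $K_t$-minor-free graph is a subgraph of a graph obtained from $k$-almost embeddable graphs by repeatedly gluing along cliques of size at most $k$.*

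## 3 Graph-Based Relaxing Approximation

Let $\mathfrak G$ be an isomorphism-closed class of graphs. We put $\bar a\in\mathsf{app}_{\mathfrak G}(Q,\mathcal D)$ if there is a pointed database $(\mathcal D',\bar b)$ with
$$G_{\mathcal D'}-\bar b\in\mathfrak G,\qquad(\mathcal D',\bar b)\to(\mathcal D,\bar a),\qquad\bar b\in Q(\mathcal D').$$
*$\mathfrak G$-database relaxing evaluation of $Q$* is the problem of deciding this, given $\mathcal D$ and $\bar a$. For the class $\mathfrak{TW}_2$ of graphs of treewidth at most two, it is the 2,3-database relaxing evaluation of Haga et al.

**Example 1.** For $n\ge3$, let $Q_n$ have data signature $\{r\}$, query $\exists x\,A(x)$, and the ontology
$$\top\sqsubseteq C_1\sqcup\dots\sqcup C_n,\qquad C_i\sqcap\exists r.C_i\sqsubseteq A\quad(1\le i\le n).$$
It expresses non-$n$-colorability. The class $\mathfrak{TW}_2$ misses the answer on $K_{n+1}$, since graphs of treewidth two are 3-colorable. For $n=3$, the class of planar graphs finds it.

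The following is our main result.

**Theorem 1.** *Every $Q\in$ (ALCI, bELIQ) satisfies exactly one of the following.*

1. *$\mathsf{app}_{\mathfrak{TW}_2}(Q,\mathcal D)=Q(\mathcal D)$ for all $\Sigma$-databases $\mathcal D$.*
2. *There is a $t$ such that $\mathfrak G$-database relaxing evaluation of $Q$ is undecidable for every class $\mathfrak G$ that contains all $K_t$-minor-free graphs and excludes a minor.*

All $Q_n$ fall under Point 2. They also show that $t$ must depend on $Q$. For fixed $t$, the $K_t$-minor-free graphs have bounded chromatic number, so for large $n$ the approximation of $Q_n$ only tests for a self-loop. A suitably chosen OMQ, however, needs no assumption that $\mathfrak G$ contains particular graphs.

**Theorem 2.** *There is a Boolean OMQ $Q_*\in$ (ALC, bELIQ) such that, for every class $\mathfrak G$ of unbounded treewidth, $\mathfrak G$-database relaxing evaluation of $Q_*$ is*

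1. *coNP-hard, and*
2. *undecidable if $\mathfrak G$ excludes a minor.*

**Example 2.** Let $\mathfrak G$ consist of the $n\times n$ grids with every edge subdivided $2^n$ times. Their treewidth is logarithmic in their size, so dynamic programming evaluates $Q_*$ on such databases in PTime. Yet the resulting approximation is undecidable.

**Theorem 3.** *Let $\mathfrak G$ be minor-closed. In data complexity, $\mathfrak G$-database relaxing evaluation in (ALCI, UCQ) is*

1. *in PTime if $\mathfrak G$ has bounded treewidth;*
2. *coNP-complete if $\mathfrak G$ is the class of all graphs;*
3. *undecidable otherwise.*

*The lower bounds hold for $Q_*$.*

## 4 Refutations of Linear Systems

A *system* $S$ is a finite non-empty set of constraints. Each constraint $e$ has a finite *scope* $\mathsf{var}(e)$ and a set of *solutions*, which are assignments to the scope.

Let $G$ be a graph and $\pi:V(G)\to S$ a labeling. A *consistent choice* selects a solution $\alpha_v$ of $\pi(v)$ for every vertex $v$, such that adjacent vertices agree on their common variables. We say that $G$ *refutes* $S$ if some labeling has no consistent choice.

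A *preimage* of $S$ is a system $S'$ together with a map from its variables to those of $S$ that is injective on each scope and turns each constraint into one of $S$. It is *planar* if the incidence graph of its variables and constraints is planar.

**Lemma 1.** *(1) If a minor of $G$ refutes $S$, then so does $G$. (2) If $S$ has an unsatisfiable planar preimage, then some planar graph refutes $S$.*

*Proof.* (1) Give all vertices of a branch set the label of the corresponding vertex of the minor, and label the remaining vertices arbitrarily. A consistent choice is constant on branch sets and thus induces one for the minor.

(2) In the incidence graph of the preimage, label each constraint with its image, and each variable with the image of a constraint that contains it. A consistent choice would give a solution of the preimage. ∎

A system is *linear* over $\mathbb F_p$ if each constraint is an equation $\sum_{x\in\mathsf{var}(e)}c_{e,x}x=b_e$. Coefficients may be zero, and we put $c_{e,x}=0$ outside the scope. A linear system is *ternary* if every scope consists of three variables, all with non-zero coefficients.

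Fix a finitely presented group with undecidable word problem. The main result of this section is as follows.

**Theorem 4.** *Let $p$ be a prime and $t\ge1$. Given a word $w$ over the fixed group, one can compute a ternary system $S$ over $\mathbb F_p$ such that*

1. *if $w=1$, then $S$ has an unsatisfiable planar preimage;*
2. *if $w\ne1$, then no $K_t$-minor-free graph refutes $S$.*

We start with planar graphs. The *solution group* $\Gamma(S)$ of a linear system is generated by the variables and a central element $J$. Its relations are $J^p=x^p=1$, $xy=yx$ for variables in a common scope, and $\prod_x x^{c_{e,x}}=J^{b_e}$ for $e\in S$. We say that $S$ *collapses* if $J=1$ in $\Gamma(S)$. The next lemma is a version of van Kampen's lemma.

**Lemma 2.** *(1) If a planar graph refutes a linear system $S$, then $S$ collapses. (2) If a ternary system collapses, then it has an unsatisfiable planar preimage.*

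**Proposition 1.** *For every prime $p$, one can compute from $w$ a linear system over $\mathbb F_p$ that collapses iff $w=1$.*

Both are proved in the appendix. We now transform systems in three steps. The first deals with surfaces.

**Lemma 3.** *From a linear system $S$ and $k\geq 1$, one can compute a linear system $S'$ with the following properties. If $S$ collapses, then so does $S'$. If no planar graph refutes $S$, then no graph of Euler genus at most $k$ refutes $S'$.*

*Proof.* Take disjoint copies $S_0,\dots,S_k$ of $S$. Add a new variable $j_n$ to every scope of $S_n$, and replace each right-hand side $b_e$ in $S_n$ with $b_ej_n$. Finally, add the equation $j_0+\dots+j_k=1$.

For each $n$, there is a homomorphism $\Gamma(S)\to\Gamma(S')$ with $J\mapsto j_n$. If $S$ collapses, then all $j_n$ are trivial, and so is their product $J$.

Now take a labeled graph of Euler genus at most $k$. Euler genus is additive over components (Mohar and Thomassen 2001). Hence, for some $n$, the vertices labeled from $S_n$ induce a planar graph. Take a consistent choice for it with $j_n=1$. At all other vertices, set $j_n$ to 1 and every other variable to 0. This is a consistent choice. ∎

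The second step deals with clique-sums, apices, and vortices. For $m\ge2$, the *$m$-fold sharing* $S^m$ has variables $x_i$, for each variable $x$ of $S$ and $i\in[m]$, and $y^e_{ij}$, for $e\in S$ and $1\le i<j\le m$. *Row $i$ of $e$* is the equation
$$\sum_{x\in\mathsf{var}(e)}c_{e,x}x_i+\sum_{j>i}y^e_{ij}-\sum_{j<i}y^e_{ji}=\begin{cases}b_e&\text{if }i=1,\\0&\text{otherwise.}\end{cases}$$
For all $e\in S$ and $i,j\in[m]$, the system $S^m$ has a constraint $(e,i,j)$. Its equation is row $i$ of $e$. Its scope consists of all variables displayed in rows $i$ and $j$ of $e$.

**Lemma 4.** *Let $k$ be given by Fact 3 for $t$, and let $m=30k^3$. If $S$ collapses, then so does $S^m$. If a $K_t$-minor-free graph refutes $S^m$, then a graph of Euler genus at most $k$ refutes $S$.*

Informally, a refutation of $S^m$ consists of $m$ linked refutations of $S$, and each vertex takes part in at most two of them. A small separator therefore misses most of them. A vortex may meet all of them, but at each point it misses most, and the local choices can be glued together. The proof is in the appendix.

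**Lemma 5.** *From a linear system $S$ whose scopes have at least two variables, one can compute a ternary system $S'$ with the following properties. If $S$ collapses, then so does $S'$. Every graph that refutes $S'$ refutes $S$.*

*Proof.* Replace each $e\in S$ with a block of equations that has its own auxiliary variables.

- For distinct $x,y\in\mathsf{var}(e)$, add $x+y+z=0$ with $z$ fresh.
- Pad the non-zero terms of $e$ with three fresh variables. Force each such variable $o$ to be zero by $u+v-z=0$, $u+v-z'=0$, and $z-z'+o=0$, with $u,v,z,z'$ fresh.
- Split the padded equation into ternary ones by naming its partial sums.

The group relations of the block imply those of $e$, which gives the first property.

Every solution of $e$ extends to its block; fix one extension for each. Given a labeling by $S'$, replace each label with the constraint of $S$ that it stems from. A consistent choice for the new labeling extends to one for the old labeling, because adjacent vertices from the same block have chosen the same solution. ∎

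*Proof of Theorem 4.* Apply Proposition 1 and then Lemmas 3, 4, and 5, with $k$ given by Fact 3. If $w=1$, then all four systems collapse and Lemma 2(2) applies. If $w\neq1$, then no planar graph refutes the first system, by Lemma 2(1). By the three lemmas, no $K_t$-minor-free graph refutes the last one. ∎

## 5 Minor-Free-Database Relaxing Approximation

We prove Theorem 1. Its two cases exclude each other. Under Point 1, the approximation by $K_s$-minor-free graphs is exact for all $s\ge4$, and thus decidable.

Take the templates $(\mathcal T_i,\bar d_i)$ from Fact 1. If $Q$ is unary, mark $d_i$ with a fresh concept name $M$. The resulting structures are cores, so Fact 2 applies to each of them.

**All templates satisfy (a).** Let $\bar a\in Q(\mathcal D)$, and mark $a$ with $M$ if $Q$ is unary. For each $i$, there is a preimage of the marked database that has treewidth at most two and does not map to the marked $\mathcal T_i$.

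Take the disjoint union of these preimages and a fact $\top(b)$. If $Q$ is unary, identify all marked constants with $b$ and drop $M$. The result maps to $(\mathcal D,\bar a)$ and to no $(\mathcal T_i,\bar d_i)$. It witnesses $\bar a\in\mathsf{app}_{\mathfrak{TW}_2}(Q,\mathcal D)$, so Point 1 holds.

**Some template $(\mathcal T,\bar d)$ satisfies (b).** Take $p,V,U,\varphi$ from Fact 2. Fix $0\ne v_0\in V$ and a map $\sigma:\mathbb F_p\to U$ with $\varphi(\sigma(c))=cv_0$. For a ternary equation $e$ of the form $c_1x_1+c_2x_2+c_3x_3=b$, let
$$R_e=\{\bar u\in U^3\mid\textstyle\sum_ic_i\varphi(u_i)=bv_0\}.$$

Any two coordinates of $R_e$ can be chosen freely in $U$. A primitive positive definition of $R_e$ therefore cannot equate a free variable with another one or with a constant. Replace each atom $M(y)$ with $y=d$, and eliminate all equalities.

This gives a $\Sigma$-database $\mathcal K_e\supseteq\mathcal T$ with three further distinct constants $x_1,x_2,x_3$. We call its remaining constants *internal*. The homomorphisms $\mathcal K_e\to\mathcal T$ that are the identity on $\mathcal T$ send $(x_1,x_2,x_3)$ to exactly the tuples in $R_e$. Up to renaming, finitely many gadgets $\mathcal K_e$ suffice. Let $\kappa\ge4$ bound their number of constants, and put $t=2\kappa+1$.

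For a ternary system $S$, let $\mathcal D_S$ be the union of the $\mathcal K_e$, $e\in S$. The gadgets share $\mathcal T$ and the variables, but no internal constants.

**Claim 1.** *If $S$ has an unsatisfiable planar preimage $S'$, then $(\mathcal D_{S'},\bar d)\to(\mathcal D_S,\bar d)$, $\bar d\in Q(\mathcal D_{S'})$, and $G_{\mathcal D_{S'}}$ is $K_t$-minor-free.*

The homomorphism maps each gadget to the gadget of the image equation.

Suppose that $(\mathcal D_{S'},\bar d)$ maps to a template. Since it contains $\mathcal T$, that template is $(\mathcal T,\bar d)$, and the map is an automorphism on $\mathcal T$. After composing with the inverse automorphism, it is the identity on $\mathcal T$. Now apply $\varphi$ to the images of the variables, followed by a linear map $V\to\mathbb F_p$ with $v_0\mapsto1$. This solves $S'$, a contradiction.

Finally, replace each equation vertex in the incidence graph of $S'$ with a triangle on its neighbors. The result is planar. After deleting $\mathcal T$, the graph $G_{\mathcal D_{S'}}$ is a subgraph of this planar graph with cliques of size at most $\kappa$ glued onto triangles. It thus has no $K_{\kappa+1}$-minor. Adding $\mathcal T$ back increases the order of a largest clique minor by at most $\kappa$.

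**Claim 2.** *If $h:(\mathcal D',\bar b)\to(\mathcal D_S,\bar d)$ and $G_{\mathcal D'}$ does not refute $S$, then $\bar b\notin Q(\mathcal D')$.*

For each $e\in S$ and each solution $\alpha$ of $e$, fix a homomorphism $g_{e,\alpha}:\mathcal K_e\to\mathcal T$ that is the identity on $\mathcal T$ and sends each variable $x$ to $\sigma(\alpha(x))$. Label each constant $v$ of $\mathcal D'$ with an equation $\pi(v)$ whose gadget contains $h(v)$. Take a consistent choice $(\alpha_v)$, and put $g(v)=g_{\pi(v),\alpha_v}(h(v))$.

Consider a fact of $\mathcal D'$ whose image lies in $\mathcal K_e$. We find an $\alpha$ such that $g$ agrees with $g_{e,\alpha}\circ h$ on its constants.

- If one of the constants, say $v$, has an internal image, then $\pi(v)=e$. By consistency, $\alpha=\alpha_v$ works.
- Otherwise, the fact prescribes values for at most two distinct variables of $e$. These extend to a solution $\alpha$.

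Thus $g$ is a homomorphism to $(\mathcal T,\bar d)$, which proves the claim.

Now let $\mathfrak G$ be as in Point 2. Choose $s$ such that adding a vertex to a graph in $\mathfrak G$ never creates a $K_s$-minor. Compute $S$ from $w$ by Theorem 4 for $p$ and $s$. By the two claims, $\bar d\in\mathsf{app}_{\mathfrak G}(Q,\mathcal D_S)$ iff $w=1$. This proves Theorem 1. ∎

## 6 Relaxing to Arbitrary Graph Classes

*Proof of Theorem 2.* The data signature of $Q_*$ has concept names $N_\beta$ for $\beta\in\{0,1\}^3$, role names $r_{ij}$ for $i,j\in\{1,2,3\}$, and a role name $s$. The query is $\exists x\,A(x)$. Write $X^1$ for $X$ and $X^0$ for $\neg X$. The ontology consists of
$$N_\beta\sqcap X_1^{\beta_1}\sqcap X_2^{\beta_2}\sqcap X_3^{\beta_3}\sqsubseteq A,\qquad X_i^c\sqsubseteq\forall r_{ij}.X_j^c,\qquad\exists s.\top\sqsubseteq\top$$
for all $\beta,i,j$ and $c\in\{0,1\}$.

Let $S$ be a system of Boolean constraints, each on three distinct variables. The database $\mathcal E_S$ has the constraints as constants and contains

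- $N_\beta(e)$ if $\beta$ is not a solution of $e$;
- $r_{ij}(e,e')$ if the $i$-th variable of $e$ is the $j$-th variable of $e'$;
- $s(e,e')$ for all $e,e'$, including $e=e'$.

We claim that $G$ refutes $S$ iff some $\mathcal D'\to\mathcal E_S$ has $G_{\mathcal D'}=G$ and satisfies $Q_*$. A homomorphism to $\mathcal E_S$ is a labeling, and a consistent choice for it interprets the $X_i$ in a model where $A$ is empty. Conversely, given a labeling of $G$, pull back all facts of $\mathcal E_S$ to the vertices and edges of $G$. The role $s$ ensures that the resulting database has graph $G$. Any model of it and the ontology in which $A$ is empty yields a consistent choice.

As $\mathfrak G$ has unbounded treewidth, every planar graph is a minor of a member of $\mathfrak G$ (Robertson and Seymour 1986). By Lemma 1, the approximation thus accepts $\mathcal E_S$ whenever $S$ has an unsatisfiable planar preimage. Point 2 now follows from Theorem 4 with $p=2$.

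For Point 1, let $S$ be an instance of planar 3SAT (Lichtenstein 1982), with short scopes padded by fresh variables. If $S$ is unsatisfiable, then it is its own unsatisfiable planar preimage. Otherwise, no graph refutes it. ∎

*Proof of Theorem 3.* In Point 2, the approximation is exact and thus in coNP. All lower bounds follow from Theorem 2.

For Point 1, represent the answer tuple by fresh unary predicates that are required to be singletons. The pointed databases $(\mathcal D',\bar b)$ with $G_{\mathcal D'}-\bar b\in\mathfrak G$ and $\bar b\in Q(\mathcal D')$ have bounded treewidth. They are also definable in monadic second-order logic (MSO). Indeed, $Q$ is definable (Bienvenu et al. 2014), and $\mathfrak G$ has finitely many forbidden minors (Robertson and Seymour 2004).

Structures of bounded treewidth are built from single facts with boundedly many named elements, by gluing along named elements and forgetting names. The MSO type of fixed quantifier rank is compositional under these operations (Courcelle and Engelfriet 2012).

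Consider pairs of such a type and a map from the names to the constants of $\mathcal D$. There are polynomially many. A least fixed point computation over the operations finds those pairs that are realized by a structure with a homomorphism to $\mathcal D$. Accept iff one of their types implies the defining sentence. ∎

## 7 TGD-Ontology Relaxing Approximation

As in Haga et al., TGDs contain neither constants nor equality. A TGD is *frontier-one* if its body and head share at most one variable. We admit body atoms $\top(x)$, as needed to express $\top\sqsubseteq A$.

A *$\mathfrak G$-TGD language* is a set $\mathcal L$ of frontier-one TGDs whose bodies have graphs in $\mathfrak G$, and which contains all such TGDs whose head is a bELIQ. *$\mathcal L$-ontology relaxing evaluation* of $(\mathcal O,\Sigma,q)$ asks whether $\bar a$ is an answer to $(\mathcal O',\Sigma,q)$ on $\mathcal D$ for some finite $\mathcal O'\subseteq\mathcal L$ with $\mathcal O\models\mathcal O'$.

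**Theorem 5.** *The lower bounds in Point 2 of Theorem 1 and in Theorem 2 also hold for $\mathcal L$-ontology relaxing evaluation, for the same OMQs and classes $\mathfrak G$ and every $\mathfrak G$-TGD language $\mathcal L$.*

*Proof.* In the positive instances of our reductions, the witness $\mathcal D'$ has its entire graph in $\mathfrak G$. The TGD with body $\mathcal D'$ and head $q$ follows from $\mathcal O$ and produces the answer. The negative instances of the coNP reduction are covered by soundness.

In the remaining negative instances, there is an $s\ge3$ such that all graphs in $\mathfrak G$ are $K_s$-minor-free and no $K_s$-minor-free $(\mathcal D',\bar b)\to(\mathcal D,\bar a)$ has $\bar b\in Q(\mathcal D')$. We show that $\bar a$ is not an approximate answer.

We first build a countable database $\mathcal U$ with a homomorphism $h:\mathcal U\to\mathcal D$. Start with an isolated copy of each constant of $\mathcal D$. Then repeatedly glue to each constant $u$ a copy of every $K_s$-minor-free $(\mathcal E,c)$, once for every homomorphism to $(\mathcal D,h(u))$, identifying $c$ with $u$ and extending $h$ accordingly. All finite parts of $\mathcal U$ are $K_s$-minor-free. By compactness, some model $\mathcal J$ of $\mathcal O$ and $\mathcal U$ falsifies $q$ at the initial copy of $\bar a$.

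Now chase $\mathcal D$ with a finite $\mathcal O'\subseteq\mathcal L$ entailed by $\mathcal O$. We maintain two invariants.

- The current instance is $\mathcal D\cup\bigcup_a\mathcal I_a$, where the $\mathcal I_a$ have disjoint domains and $\mathcal I_a$ shares only the constant $a$ with $\mathcal D$.
- For each $u$ in $\mathcal U$, there is a homomorphism $f_u:\mathcal I_{h(u)}\to\mathcal J$ that sends $h(u)$ to $u$.

Let $g$ map a $K_s$-minor-free $\mathcal E$ to the current instance, with $g(c)$ in $\mathcal I_a$, and let $h(u)=a$. We claim that $\mathcal E$ maps to $\mathcal J$ with $c\mapsto f_u(g(c))$.

Contract each edge of $\mathcal E$ that carries a fact whose image is not in $\mathcal D$, and keep only the facts whose image is in $\mathcal D$. Each contracted class is mapped by $g$ into a single $\mathcal I_{a'}$, and sending it to $a'$ gives a homomorphism to $\mathcal D$. The contracted database is $K_s$-minor-free, so this homomorphism lifts to $\mathcal U$ with the class of $c$ going to $u$. If $u_v$ denotes the image of the class of $v$, then $v\mapsto f_{u_v}(g(v))$ proves the claim.

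Apply the claim to the body of a TGD that fires, with $c$ its frontier variable. Since $\mathcal J$ satisfies the TGD, the head is not $\bot$. We can add the head to $\mathcal I_a$ and extend every $f_u$ with $h(u)=a$. If the frontier is empty, then the head maps to $\mathcal J$ and can be added to any $\mathcal I_a$. So the invariants persist.

Finally, $q$ is a tree. By the claim, a match of $q$ at $\bar a$ in the chase would give a match in $\mathcal J$ at the copy of $\bar a$, which is impossible. ∎

## 8 Conclusion

The table summarizes the data complexity of database relaxing approximation in (ALCI, UCQ) for classes defined by underlying graphs.

| Graph class | Data complexity |
|---|---|
| minor-closed, bounded treewidth | in PTime |
| unbounded treewidth | coNP-hard |
| unbounded treewidth, excludes a minor | undecidable |
| all graphs | coNP-complete |

Unless PTime = NP, the treewidth bound of Haga et al. thus cannot be replaced with any condition on the graph that admits unbounded treewidth. For classes that exclude a minor, this holds unconditionally. With a sufficiently large excluded clique, undecidability affects every OMQ in (ALCI, bELIQ) that treewidth two does not evaluate exactly. It would be interesting to extend this dichotomy to UCQs, and to determine for which OMQs planar preimages already cause undecidability.

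## A Proof of Lemma 2

Fix a labeling $\pi:V(G)\to S$, and let $V_x=\{v\mid x\in\mathsf{var}(\pi(v))\}$. A consistent choice is a solution of a linear system with one equation per vertex and one unknown per pair of a variable $x$ and a component of $G[V_x]$. By linear algebra, there is none iff there is a *certificate* $\tau:V(G)\to\mathbb F_p$, meaning that
$$\sum_{v\in K}\tau(v)c_{\pi(v),x}=0\ \text{ for all $x$ and all components $K$ of }G[V_x],\qquad\sum_v\tau(v)b_{\pi(v)}=1.$$

**Point 1.** Let $G$ be a plane graph with a certificate $\tau$. For each $x$, there is an $\mathbb F_p$-flow in $G[V_x]$ with net outflow $\tau(v)c_{\pi(v),x}$ at $v$. Replace each edge with parallel directed edges labeled $x^f$, one for each variable $x$ with non-zero flow $f$ on it.

Read the labels clockwise around $v$, inverting the incoming ones. They all commute, so the word read has the central value $J^{\tau(v)b_{\pi(v)}}$. Contracting a non-loop edge multiplies the values at its two ends. Eventually, each component is a single vertex with non-crossing loops, and its word is trivial. The product of all values is therefore 1, and it also equals $J$.

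**Point 2.** If $J=1$, then some word $W=\prod_ig_ir_i^{\varepsilon_i}g_i^{-1}$ is trivial in the free group on the variables, with $\sum_i\varepsilon_ib(r_i)\neq0$. Here each $r_i$ is one of the following:

- $x^p$, with $b(r_i)=0$;
- $xyx^{-1}y^{-1}$ for distinct $x,y$ in a common scope, with $b(r_i)=0$;
- the word $\prod_xx^{c_{e,x}}$ of an equation $e$, with $b(r_i)=b_e$.

Place one point on a line for each letter of $W$, as a copy of its variable. Above the line, join the letters that cancel by non-crossing arcs. Below the line, join $g_i$ to $g_i^{-1}$ by nested arcs. Inside these, treat $r_i$ as follows.

- For $x^p$, join all its points by arcs.
- For an equation $e$, join the points of each variable by arcs, and attach a copy of $e$ to the three groups.
- For a commutator from the scope $\{x,y,z\}$ of $e$, add a new copy of $z$. For each of the three pairs of consecutive points, attach a copy of $e$ to that pair and to $z$. This forces the two copies of $x$ to be equal, and likewise those of $y$.

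Contracting all arcs gives a planar preimage of $S$. Suppose that it has a solution, and sum the values of all letters of $W$ with their signs. By the upper arcs, the sum is 0. By the lower part, it is $\sum_i\varepsilon_ib(r_i)\ne0$, a contradiction. ∎

## B Proof of Proposition 1

Call a finite presentation *local* if it has the relation $x^p=1$ for each generator, and every other relation is of one of two kinds. It either says that two generators commute, or says that a product of powers of pairwise commuting generators is 1. Add a central $J$ with $J^p=1$, and allow such products to equal powers of $J$. The resulting groups are solution groups, because commutation can be expressed by a constraint $0=0$ with the appropriate scope.

The difficulty is to impose relations on long words whose letters do not commute. For a word $h$ and $\lambda\in\mathbb F_p$, let $h[\lambda]$ be the word obtained by multiplying all exponents by $\lambda$.

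### B.1 Ladders

For $n\ge2$, let
$$L=\langle d_1,\dots,d_{2n}\mid d_a^p=1,\ d_ad_{a+1}=d_{a+1}d_a\rangle.$$
Put $x_i=d_{2i-1}d_{2i}$ for $1\le i\le n$. Put $y_0=d_1$, $y_n=d_{2n}$, and $y_i=d_{2i}d_{2i+1}$ for $0<i<n$. Let $X$ and $Y$ be the subgroups generated by the $x_i$ and by the $y_i$, respectively. Killing all $d_{2i}$ shows that $X$ is the free product of the $n$ cyclic groups $\langle x_i\rangle$ of order $p$. Let $h=x_1\cdots x_n$ and $C=\langle h[\lambda]\mid\lambda\in\mathbb F_p\rangle$.

**Lemma 6.** *$X\cap Y=C$.*

*Proof.* We have $h[\lambda]=d_1^\lambda\cdots d_{2n}^\lambda=y_0^\lambda\cdots y_n^\lambda$, so $C\subseteq X\cap Y$.

For the converse, view $L$ as the fundamental group of a path of groups. Vertex $a\in[2n-1]$ carries $\langle d_a,d_{a+1}\rangle\cong\mathbb F_p^2$, and the edge between $a-1$ and $a$ carries $\langle d_a\rangle$.

An element is represented by a closed walk from vertex 1, together with elements $g_0,\dots,g_r$ of the groups visited. The representation is *reduced* if, whenever the walk turns back along an edge, the element at the turn is not in the group of that edge. We use the normal form theorem (Serre 1980, I.5.2). Two reduced representations $(g_l)$ and $(g'_l)$ of one element have the same walk, and $g'_l=c_l^{-1}g_lc_{l+1}$. Here $c_l$ is in the group of the $l$-th edge traversed, and $c_0=c_{r+1}=1$.

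Let $g\in X\cap Y$. Write $g$ as a product of non-trivial powers of the $x_i$ with distinct consecutive indices. Locate $x_i$ at vertex $2i-1$, and walk directly from each letter to the next, inserting identity elements on the way. This gives a reduced representation $(g_l)$.

Obtain $(g'_l)$ in the same way from the $y_i$. Locate $y_0$ at vertex 1, $y_n$ at vertex $2n-1$, and every other $y_i$ at vertex $2i$.

Among the inner vertices of the path, the first walk can turn only at odd ones and the second only at even ones. Since the walks are equal, they consist of complete sweeps between the two ends.

If the $l$-th edge carries $\langle d_a\rangle$, write $c_l=d_a^{(-1)^{a+1}\gamma_l}$. The vertex groups are abelian, so $g'_lg_l^{-1}=c_l^{-1}c_{l+1}$. At an inner vertex $a$, the left-hand side is a power of $d_ad_{a+1}$, which forces $\gamma_l=\gamma_{l+1}$. Hence $\gamma$ has a constant value $\lambda_s$ on the $s$-th sweep. Put $\lambda_s=0$ before the first and after the last sweep.

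The same equation now determines the $g_l$.

- At an inner vertex $2i-1$, we get $x_i^{\lambda_s}$ on an outward sweep and $x_i^{-\lambda_s}$ on a returning sweep.
- Between sweeps $s$ and $s+1$, we get $x_n^{\lambda_s-\lambda_{s+1}}$ at vertex $2n-1$, or $x_1^{\lambda_{s+1}-\lambda_s}$ at vertex 1.

Thus $g=h[\lambda_1]\,h[\lambda_2]^{-1}\,h[\lambda_3]\cdots\in C$. ∎

Let $P$ be a locally presented group. Call a word $h=x_1\cdots x_n$, $n\geq2$, in its generators and their inverses *free* if the $\langle x_i\rangle$ have order $p$ and generate their free product.

**Lemma 7.** *Given $P$ and a free word $h$, one can compute a local presentation of a group $P^+\supseteq P$ whose generators include those of $P$ and new ones $z_1,\dots,z_n$. The latter generate a free product $Z$ of $n$ cyclic groups of order $p$. Moreover, $\langle P,Z\rangle=P*_CZ$, where $C$ is generated by the elements $h[\lambda]=z_1^\lambda\cdots z_n^\lambda$.*

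*Proof.* Let $L'$ be a copy of $L$, and let $z_i\in L'$ be the copy of $x_i$. Put $P^+=(P*_XL)*_YL'$. With the $y_i$ and $z_i$ among the generators, the obvious presentation is local. By Lemma 6, $P\cap Y=X\cap Y=C$ and $Z\cap Y=C$. The claim follows from the normal form for amalgams over $Y$. ∎

### B.2 The Reduction

Add generators $s,t$ to the fixed group, and put $u=[w,s]$. Let $E$ be obtained by further adding a central $J$ with $J^p=1$ and the relation $tut^{-1}u^{-1}=J$. If $w=1$, then $J=1$ in $E$. Otherwise, $u$ has infinite order and $E$ is an HNN extension along $u\mapsto uJ$, $J\mapsto J$, so $J\neq1$. This step is adapted from Slofstra (2020, Corollary 3.3).

Write the relations of $E$, other than those making $J$ central with $J^p=1$, as $r_j=J^{b_j}$ with $r_j$ non-empty. We may assume that no generator occurs twice in any $r_j$. To achieve this, replace each occurrence of a generator $g$ with a fresh $g^*$ and add the relation $g^*g^{-1}=1$.

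Let $F$ be the free product of cyclic groups $\langle g_1\rangle,\langle g_2\rangle,\langle g_3\rangle$ of order $p$, for all generators $g\ne J$ of $E$. Put $\hat g=g_1g_2g_3$, and extend this notation to words. The elements $\hat g[\lambda]$ with $\lambda\ne0$ freely generate a free group $\Phi$, since their middle letters survive in every reduced product.

The group $F\times F$ has a local presentation with generators $(x,1)$, $(1,x)$, and $(x,x)$, for the generators $x$ of $F$. Consider the following free words $h$, each with a value $b(h)$:

- $h_g=(g_1,g_1)(g_2,g_2)(g_3,g_3)$, with value 0;
- $h_j=(\hat r_j,1)$, spelled in the generators $(x,1)$, with value $b_j$.

Apply Lemma 7 to these words one after another. This gives a locally presented $P\supseteq F\times F$ with new generators $z_{h,i}$. Put $b(z_{h,1})=b(h)$, and $b(z_{h,i})=0$ for $i>1$.

Let $\Gamma$ be generated by $P$, a copy $P'$ of $P$, and a central $J$ with $J^p=1$, subject to
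$$z=z'J^{b(z)}\qquad\text{for all }z=z_{h,i}.$$
Then $\Gamma$ is the solution group of a system computable from $w$. We show that $J=1$ in $\Gamma$ iff $J=1$ in $E$.

**Assume $J=1$ in $E$.** Then some product $\prod_lu_lr_{j_l}^{\varepsilon_l}u_l^{-1}$ is freely trivial, with $\beta=\sum_l\varepsilon_lb_{j_l}\ne0$. Substitute $h_g$ for each $g$ in the $u_l$, and $h_j$ for each $r_j$. The result is trivial in $F\times F$, and so is its primed copy. Since $h=h'J^{b(h)}$ in $\Gamma$, we obtain $J^\beta=1$ and hence $J=1$.

**Assume $J\ne1$ in $E$.** Take the direct product of copies $E_\lambda$ of $E$, $\lambda\in\mathbb F_p^\times$, and identify each $J_\lambda$ with $J_1^\lambda$. In this central product, $J_1$ still has order $p$. Let $\theta$ be the homomorphism on $\Phi$ that sends $\hat g[\lambda]$ to the copy of $g$ in $E_\lambda$.

The pairs $(u,v)\in\Phi\times\Phi$ with $\theta(u)\theta(v)^{-1}\in\langle J_1\rangle$ form a subgroup. On it, the equation $\theta(u)\theta(v)^{-1}=J_1^{\chi(u,v)}$ defines a homomorphism $\chi$ to $\mathbb F_p$. This subgroup contains the group $H_0$ generated by all $h[\lambda]$, and $\chi(h[\lambda])=\lambda b(h)$.

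Let $H\le P$ be generated by all $z_{h,i}$. By Lemma 7, $H$ is obtained from $H_0$ by successively amalgamating the free products $Z_h$ over the groups $C_h=\langle h[\lambda]\mid\lambda\in\mathbb F_p\rangle$. The homomorphism on $Z_h$ given by $z\mapsto b(z)$ agrees with $\chi$ on $C_h$. So $\chi$ extends from $H_0$ to $H$, with $\chi(z)=b(z)$.

Consequently, $uJ^c\mapsto u'J^{c+\chi(u)}$ is an isomorphism $H\times\langle J\rangle\to H'\times\langle J\rangle$. The group $\Gamma$ is the amalgam of $P\times\langle J\rangle$ and $P'\times\langle J\rangle$ along it. Both factors embed, so $J\ne1$ in $\Gamma$. ∎

## C Proof of Lemma 4

All variables in the rows of a constraint $e$ commute in $\Gamma(S^m)$, and the $y$-variables cancel in the product of the rows. Hence $x\mapsto x_1\cdots x_m$, $J\mapsto J$ defines a homomorphism $\Gamma(S)\to\Gamma(S^m)$. This proves the first claim.

For the second claim, write $\tau(U)=\sum_{v\in U}\tau(v)$ and $I(U)=\bigcup_{v\in U}I(v)$. An *$m$-fold certificate* on $G$ consists of a labeling $\pi:V(G)\to S$, index sets $I(v)\subseteq[m]$ of size at most two, and functions $\tau_1,\dots,\tau_m:V(G)\to\mathbb F_p$ with $\tau_i(v)=0$ unless $i\in I(v)$. The following must hold for all $x,e,i,j$.

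- **(A)** $\sum_{v\in K}\tau_i(v)c_{\pi(v),x}=0$ for each component $K$ of the graph induced by $\{v\in V_x\mid i\in I(v)\}$.
- **(B)** $\tau_i(K)=\tau_j(K)$ for each component $K$ of the graph induced by $\{v\in\pi^{-1}(e)\mid I(v)\cap\{i,j\}\neq\emptyset\}$.
- **(C)** $\sum_v\tau_i(v)b_{\pi(v)}=1$.

A certificate $\tau$ for $S^m$ yields an $m$-fold certificate. For a vertex $v$ labeled $(e,i,j)$, put $\pi(v)=e$, $I(v)=\{i,j\}$, and $\tau_i(v)=\tau(v)$, with all other weights at $v$ zero. Then (A) and (B) are the certificate conditions for $x_i$ and $y^e_{ij}$. Condition (C) holds for $i=1$, and thus for all $i$ by (B).

An $m$-fold certificate survives adding edges, and adding vertices with empty index sets. We now follow the decomposition in Fact 3.

### C.1 Clique-Sums

**Lemma 8.** *Let $G$ be obtained by gluing $G_1$ and $G_2$ along a clique $Y$ with $2|Y|<m$. If $G$ has an $m$-fold certificate, then so does $G_1$ or $G_2$.*

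*Proof.* Choose $j\notin I(Y)$. Let $W_a=V(G_a)\setminus Y$ and $W_a^e=W_a\cap\pi^{-1}(e)$. By (C) and symmetry, we may assume that $\beta=\sum_eb_e\tau_j(W_1^e)\ne0$.

Put $\delta(e,i)=\tau_i(W_2^e)-\tau_j(W_2^e)$. If no $y\in Y$ has $\pi(y)=e$ and $i\in I(y)$, then the graph in (B) avoids $Y$, and so $\delta(e,i)=0$. Otherwise, add $\delta(e,i)$ to $\tau_i(y)$ for one such $y$. Restricting to $G_1$ gives weights $\tau'_i$ with
$$\tau'_i(\pi^{-1}(e)\cap V(G_1))=\tau_i(\pi^{-1}(e))-\tau_j(W_2^e)=\tau_j(W_1^e),\tag{1}$$
where the last equality uses (B).

In each instance of (A) or (B) for $G_1$, the components that avoid $Y$ are unchanged. At most one component meets the clique $Y$. It therefore suffices to check the sum over all components. For (B), this follows because (1) does not depend on $i$. For (A), the sum is $\sum_ec_{e,x}\tau_j(W_1^e)$, which vanishes by (A) for $j$ in $G$. Finally, the sum in (C) is $\beta$, so we divide all weights by $\beta$. ∎

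### C.2 Gluing Local Choices

Let $H$ be a multigraph. For $U\subseteq V(H)$, let $\partial U$ be the set of edges with exactly one end in $U$. A *bond* is a minimal non-empty set of this form; it splits a component into two connected sides. Suppose that each edge $z$ has a set $I(z)\subseteq[m]$. An index is *free for $U$* if it lies in no $I(z)$ with $z\in\partial U$.

**Lemma 9.** *Assume that all bonds have at most $q$ edges, that $|I(z)|\le c$ for all $z$, and that $m>3cq$. Let $\ell_1,\dots,\ell_m:V(H)\to\mathbb F_p$ satisfy $\ell_i(U)=\ell_j(U)$ whenever $i$ and $j$ are free for $U$. Then there is a unique $\lambda:V(H)\to\mathbb F_p$ such that $\lambda(U)=\ell_i(U)$ whenever $i$ is free for $U$.*

*Proof.* Call $\lambda$ *correct on $U$* if it has the required value there. Let $T$ be a maximal spanning forest. For each $f\in T$, choose a side $U_f$ of its fundamental bond. The indicator functions of the $U_f$ and of the components form a basis of $\mathbb F_p^{V(H)}$. Each basis set has a free index, so a unique $\lambda_T$ is correct on all of them. This proves uniqueness.

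The expansion of a set $U$ in this basis uses only components and the $U_f$ with $f\in T\cap\partial U$. Let $T'$ arise from $T$ by exchanging one edge, and let $U$ be a basis set for $T'$. Then $|T\cap\partial U|\le2$. Since $m>3cq$, some index $i$ is free for $U$ and for all sets in its expansion. By linearity, $\lambda_T(U)=\ell_i(U)$. Thus $\lambda_T=\lambda_{T'}$.

Any two maximal spanning forests are linked by exchanges, so all $\lambda_T$ equal one function $\lambda$. Every bond is fundamental for some forest. Hence $\lambda$ is correct on both sides of every bond.

Finally, let $U$ be arbitrary. Take a component $U'$ of $H[U]$, and the component $K$ of $H$ that contains it. Then $U'$ is obtained from $K$ by removing the components $W$ of $H[K\setminus U']$. Each $\partial W$ is a bond contained in $\partial U$, so an index that is free for $U$ is free for $W$. By linearity, $\lambda$ is correct on $U$. ∎

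### C.3 Apices and Vortices

Assume that a $K_t$-minor-free graph refutes $S^m$, where $m=30k^3$. By Fact 3 and Lemma 8, some $k$-almost embeddable graph has an $m$-fold certificate.

Discard the at most $2k$ indices that occur at apices. The apices then have empty index sets and can be deleted. We are left with $G=G_0\cup G_1\cup\dots\cup G_l$ and a certificate with more than $12k^2(k+1)$ indices. We construct an ordinary certificate for $S$ on $G_0$.

**Projecting the vortices.** For each vortex, draw new edges $u_hu_{h+1}$, $1\le h<n$, along the boundary of its disc. Let $Z$ be the set of all new edges, and put $I(u_hu_{h+1})=I(B_h\cap B_{h+1})$. These sets have size at most $c=2k$.

Let $\rho:V(G)\to V(G_0)$ fix $G_0$ and send every other vertex $v$ to some $u_h$ with $v\in B_h$. For $U\subseteq V(G_0)$, put $\hat U=\rho^{-1}(U)$. From now on, $\partial U$ and freeness refer to the edges in $Z$ only. We observe:

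(∗) *If a vortex edge has exactly one end in $\hat U$, then one of its ends has no index that is free for $U$.*

Indeed, the two ends occupy intersecting intervals of bags. Some edge $u_hu_{h+1}\in\partial U$ lies between their images under $\rho$. One of the two ends then belongs to $B_h\cap B_{h+1}$.

**Bounding the bonds.** For $R\subseteq V(G_0)$, let $H(R)$ be the multigraph $(V(G_0),Z)$ with each component of $G_0[R]$ identified to a single vertex. We view sets of vertices of $H(R)$ as subsets of $V(G_0)$ and call them *$R$-closed*.

The two sides of a bond of $H(R)$ are disjoint connected sets in the embedded graph $G_0\cup Z$. Suppose that $n'$ edges of the bond lie on one disc. Subdivide them, and join the subdivision vertices to a new vertex inside the disc. This yields a $K_{3,n'}$-minor in a surface of Euler genus at most $k$. Euler's formula gives $n'\le2k+2$. Bonds thus have at most $q=k(2k+2)$ edges. As $3cq=12k^2(k+1)$, Lemma 9 applies to every $H(R)$.

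**Defining the weights.** For $e\in S$, let $R_e=\pi^{-1}(e)\cap V(G_0)$. For $R_e$-closed $U$, put
$$\ell^e_i(U)=\tau_i(\hat U\cap\pi^{-1}(e)).$$
If $i$ and $j$ are free for $U$, then no edge of the graph in (B) leaves $\hat U$. For edges of $G_0$, this holds because $U$ is closed. For vortex edges, it holds by (∗). Thus $\ell_i^e(U)=\ell_j^e(U)$, and Lemma 9 gives a function $\lambda_e$ on $H(R_e)$.

We have $\lambda_e(\{v\})=0$ for $v\notin R_e$. This is immediate if $v$ is in no vortex. If $v=u_h$, then $\rho^{-1}(v)\subseteq B_h$, so every $i\notin I(B_h)$ is free for $\{v\}$ and has $\ell_i^e(\{v\})=0$.

Define $\tau$ on $G_0$ as follows. For each $e$ and each component $K$ of $G_0[R_e]$, give one vertex of $K$ the weight $\lambda_e(K)$ and the others weight 0. Then $\tau(U\cap R_e)=\lambda_e(U)$ for all $R_e$-closed $U$.

**Checking the certificate.** Fix a variable $x$, and let $R_x=V_x\cap V(G_0)$. An $R_x$-closed set $U$ is $R_e$-closed for all $e$ with $x\in\mathsf{var}(e)$. If $i$ is free for $U$, then
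$$\sum_{v\in U}\tau(v)c_{\pi(v),x}=\sum_{e:\,x\in\mathsf{var}(e)}c_{e,x}\lambda_e(U)=\sum_{v\in\hat U}\tau_i(v)c_{\pi(v),x}=0.$$
The last equality follows from (A), since no edge of the graph in (A) leaves $\hat U$.

The left-hand side is given by a weight function on $H(R_x)$, and it vanishes on all sets that have a free index. By the uniqueness part of Lemma 9, applied with all $\ell_i=0$, it vanishes on all $R_x$-closed sets. In particular, it vanishes on every component of $G_0[R_x]$.

Finally, every index is free for $V(G_0)$, so (C) gives $\sum_v\tau(v)b_{\pi(v)}=1$. Thus $\tau$ is a certificate, and the graph $G_0$ of Euler genus at most $k$ refutes $S$. ∎
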